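# A short greedy proof for buy at bulk network design with node costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Multicommodity Buy at Bulk* (MBB) problem, the input is an undirected graph on $n$ nodes, demands between pairs of nodes, and a monotone subadditive cost function at each node. Each demand must be routed on one path, and each node is charged for the flow it carries. In the *Multicommodity Cost-Distance* (MCD) problem, each node has a fixed cost and a length, paid per unit of flow. Kortsarz and Nutov [TCS 2011] proved that both problems admit an $O(\log^3 n)$-approximation when the demands are polynomial in $n$.

We give a short, self-contained proof of their theorem. It yields ratio $O(\log^2 n)$ for arbitrary positive demands, with the cost functions of MBB given by a value oracle. The algorithm consists of two greedy procedures and uses neither linear programming nor junction trees. The ratio is not the best known: Gholami and Hajiaghayi [arXiv 2026] obtained the tight ratio $O(\log n)$ by LP rounding. As in their algorithm, each demand is routed through hubs at geometrically growing cost levels. We replace both stages of their construction by elementary arguments.

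**Key-words:** Network design, Node costs, Multicommodity Buy at Bulk, Greedy algorithm, Spanner, Approximation algorithm.

## 1 Introduction

Many network design problems balance two expenses. Equipment is paid for once, which favors shared routes. Traffic is paid for per unit, which favors short routes. Buy at bulk problems model this tradeoff.

The expenses may be placed on the edges or on the nodes. We consider nodes; the edge case reduces to this one by subdividing every edge. Our aim is a proof of the main theorem of Kortsarz and Nutov [10, Theorem 1.3] that is short and relies on no outside result. Their results on covering trees and shallow-light trees are not treated here.

### 1.1 Problems considered

Throughout, $G=(V,E)$ is an undirected graph with $n\ge 2$ nodes. The set $D$ consists of pairs of distinct nodes, and each pair is connected in $G$. Costs and lengths are non-negative rationals, and demands are positive rationals. Logarithms are to base 2.

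The length $\ell(W)$ of a walk $W$ is the sum of the lengths of its nodes, counted with multiplicity and including both ends. For a subgraph $H$, let $c(H)$ be the total cost of its nodes, and let $\ell_H(s,t)$ be the least length of an $st$-path in $H$.

**Multicommodity Buy at Bulk (MBB)**
*Instance:* $G$, $D$, demands $d_{st}$ for $\{s,t\}\in D$, and for each node $v$ a non-negative, non-decreasing, subadditive function $c_v$, given by a value oracle.
*Objective:* Route each pair on one path so as to minimize $\sum_v c_v(f_v)$, where $f_v$ is the total demand routed through $v$.

**Multicommodity Cost-Distance (MCD)**
*Instance:* $G$, $D$, demands $d_{st}$ for $\{s,t\}\in D$, node costs $c(v)$, and node lengths $\ell(v)$.
*Objective:* Choose a subgraph $H$ of minimum value
$$w(H)=c(H)+\sum_{\{s,t\}\in D}d_{st}\,\ell_H(s,t).$$

We write $\mathsf{opt}$ for the optimal value of the instance at hand.

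### 1.2 Relations between the problems considered

MCD is the case of MBB in which $c_v(0)=0$ and $c_v(f)=c(v)+f\ell(v)$ for $f>0$. A reduction in the other direction is standard [2, 4]. The following version is proved in the Appendix.

**Proposition 1.1** *Let $\rho$ be non-decreasing. A $\rho(n)$-approximation algorithm for* MCD *gives a $(3\rho(n^5)+1)$-approximation algorithm for* MBB.

### 1.3 Related work

Already with zero lengths, MCD contains the node-weighted Steiner tree problem, which is as hard to approximate as set cover [9]. For edge costs and a single sink, Meyerson, Munagala and Plotkin [11] obtained a logarithmic ratio by aggregating demands in rounds. For arbitrary pairs, the first non-trivial ratio is due to Charikar and Karagiozova [3].

Chekuri, Hajiaghayi, Kortsarz and Salavatipour [4] introduced junction trees and obtained ratio $O(\log^4|D|)$. For edge costs and integer demands of total $M$, they also gave a greedy algorithm with ratio $O(\log^3|D|\cdot\log M)$. The $O(\log^3 n)$ bound of [10] combines the junction tree lemma, a density LP over length-bounded paths, and the single-sink LP rounding theorem of [4]. For edge costs, Chekuri and Jain [5] rounded the natural flow LP using hop-constrained oblivious routing.

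The closest work is that of Gholami and Hajiaghayi [6], who obtain the tight ratio $O(\log|D|)$ for arbitrary demands. Their proof has two stages.

1. They solve the flow LP and retain the short flow paths. At each geometric cost level they pack centers using cheap path prefixes, and they resolve overlaps by a global set cover. Each pair receives a chain of centers that climbs the levels and then descends.
2. They build a special spanner for these chains, using cluster merging across length scales, ball growing, and a packet-merging procedure inside each ball.

The levels, cheap prefixes and chains used below all appear in [6]. That paper also remarks that routing each level separately would multiply a logarithmic stretch by the number of levels [6, Section 1.3]. We accept this loss.

For uniform buy at bulk, routing through levels joined by spanners was used earlier by Gupta, Ravi, Talwar and Umboh [7]. Node costs were handled through non-metric facility location by Naor, Panigrahi and Singh [12].

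### 1.4 Our results

**Theorem 1.2** MCD *and* MBB, *as defined in Section 1.1, admit deterministic polynomial time $O(\log^2 n)$-approximation algorithms for arbitrary positive demands.*

In particular, both problems admit ratio $O(\log^3 n)$ for polynomial demands, which is Theorem 1.3 of [10].

The main step is Lemma 2.1. It chooses the hubs by a single greedy rule, which is analyzed directly against an integral optimum. This takes the place of the LP, the filtering, the center packing and the overlap cover of [6]. The averaging inequality (2) is the heart of the lemma, and the geometric decay that follows it is the usual analysis of greedy covering [13, 14].

In place of the second stage of [6] we run the ordinary greedy spanner algorithm of Althöfer et al. [1], once. Its short analysis is included as Lemma 2.2.

## 2 Algorithm for MCD

This section proves Theorem 1.2 for MCD. The claim for MBB then follows from Proposition 1.1.

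We first normalize the instance. If $\mathsf{opt}=0$, the nodes with zero cost and zero length induce an optimal solution, and we test for this. Otherwise, multiply all costs and lengths by a power of 2 so that $n\le\mathsf{opt}\le 2n$. Then replace each $c(v)$ by $\lfloor c(v)\rfloor+1$. This raises the value of every solution by an amount between $0$ and $n$. So we may assume that
$$\text{all costs are positive integers, and}\quad \mathsf{opt}\le N:=3n, \tag{1}$$
and it suffices to find a solution of value $O(N\log^2 n)$.

The correct power of 2 is one of polynomially many candidates, because a positive optimum lies between the least positive number among the $c(v)$ and $d_{st}\ell(v)$ and the sum of all these numbers. We try every candidate, abandon a run if a guarantee below fails, and return the best solution found.

### 2.1 Choosing hubs

**Definition 2.1** *A path from $s$ to $v$ is $R$-cheap if its nodes other than $v$ have total cost less than $R$. Let $\ell_R(s,v)$ be the least length of such a path, or $\infty$ if there is none.*

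For an integer $1\le R\le 6N$, these lengths and paths can be found in polynomial time. Run a shortest path algorithm on the states (current node, cost of the preceding nodes), of which there are $nR$. This is the usual dynamic program for restricted shortest paths; see [8].

Let $\vec D$ contain both orderings $(s,t)$ and $(t,s)$ of each pair in $D$, so $|\vec D|\le n^2$.

**Lemma 2.1** *Assume (1), and let $1\le R\le 6N$ be an integer. In polynomial time one can find a set $Z\subseteq V$ of hubs and, for each $(s,t)\in\vec D$, an $R$-cheap path $P_{st}$ from $s$ to a node of $Z\cup\{t\}$, such that*
$$\sum_{v\in Z}\max\{c(v),R\}=O(N\log n)\qquad\text{and}\qquad\sum_{(s,t)\in\vec D}d_{st}\,\ell(P_{st})\le 3N .$$
*If $R>3N$, then $Z=\emptyset$.*

**Proof:** Call $\pi(v)=\max\{c(v),R\}$ the *price* of $v$. For the current set $Z$, put
$$\phi_{st}=\min\Big\{4N,\ \ d_{st}\cdot\min_{v\in Z\cup\{t\}}\ell_R(s,v)\Big\},\qquad \Phi=\sum_{(s,t)\in\vec D}\phi_{st}.$$
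Adding a node to $Z$ increases no $\phi_{st}$. Let $\Delta(v)$ be the decrease in $\Phi$ caused by adding $v$. The procedure is:

> Start with $Z=\emptyset$. While $\Phi>3N$, add to $Z$ a node maximizing $\Delta(v)/\pi(v)$.

We claim that each added node satisfies $\Delta(v)/\pi(v)\ge\Phi/(3N)$.

Let $H^*$ be an optimal solution, and let $P^*_{st}$ be a shortest path from $s$ to $t$ in $H^*$. Define the *excess* of $(s,t)\in\vec D$ as $e_{st}=\phi_{st}-d_{st}\ell(P^*_{st})$. By (1), the excesses sum to at least $\Phi-2N$, which is at least $\Phi/3$.

Suppose that $e_{st}>0$. Then $P^*_{st}$ is not $R$-cheap, since otherwise $\phi_{st}\le d_{st}\ell(P^*_{st})$. Let $A_{st}$ be the node set of its longest $R$-cheap prefix. This set has two properties.

- Adding any $v\in A_{st}$ to $Z$ lowers $\phi_{st}$ by at least $e_{st}$, because $\ell_R(s,v)\le\ell(P^*_{st})$.
- We have $\sum_{v\in A_{st}}c(v)/\pi(v)\ge1$. Indeed, if some node of $A_{st}$ costs at least $R$, its term equals 1. Otherwise the sum is $c(A_{st})/R$, and $c(A_{st})\ge R$ because the next prefix is not $R$-cheap.

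Therefore
$$\sum_{v\in V(H^*)}c(v)\,\frac{\Delta(v)}{\pi(v)}\ \ge\sum_{(s,t):\,e_{st}>0}e_{st}\sum_{v\in A_{st}}\frac{c(v)}{\pi(v)}\ \ge\sum_{(s,t):\,e_{st}>0}e_{st}\ \ge\ \frac{\Phi}{3}. \tag{2}$$
Since $c(H^*)\le N$, some node has $\Delta(v)/\pi(v)\ge\Phi/(3N)$. This proves the claim.

By the claim, each step adds a new node, so there are at most $n$ steps. As $\Delta(v)\le\Phi$, each added node has price at most $3N$. In particular, no node is added if $R>3N$.

Also by the claim, adding $v$ multiplies $\Phi$ by at most $1-\pi(v)/(3N)\le \exp(-\pi(v)/(3N))$. Initially $\Phi\le 4Nn^2$, and before the last step $\Phi>3N$. So the total price of $Z$, including the last node, is at most $3N\ln(4n^2/3)+3N$.

At termination $\Phi\le3N$, so no $\phi_{st}$ equals the cap $4N$. Take $P_{st}$ to be an $R$-cheap path attaining $\phi_{st}$. $\square$

### 2.2 The greedy spanner

The *inner cost* of a walk is the total cost of the set of its nodes other than its two ends. Let $g=2\lceil\log n\rceil$.

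**Lemma 2.2** *Let a family of walks in $G$, called links, be given, and let $X$ be the set of their ends. For $v\in X$, let $r(v)$ be the largest inner cost of a link with an end at $v$. In polynomial time one can find a subgraph $H$ such that*
$$c(H)\le c(X)+2\sum_{v\in X}r(v),$$
*and $\ell_H(u,v)\le g\cdot\ell(W)$ for every link $W$ with ends $u,v$.*

**Proof:** View the links as the edges of a multigraph on $X$. The procedure is:

> Scan the links by non-decreasing length. Keep a link unless its ends are already joined by a path of at most $g$ kept links.

Let $H$ be the union of $X$ and the kept walks. The ends of any link $W$ are joined by at most $g$ kept links, none longer than $W$. This gives the length bound. (If the two ends coincide, the bound holds because $X\subseteq V(H)$.)

The multigraph $K$ of kept links has no cycle with at most $g$ edges, since the last scanned link of such a cycle would have been rejected. It follows that every non-empty subgraph of $K$ has a vertex of degree at most 2. Otherwise, from one vertex of that subgraph there would be at least $3\cdot2^{g/2-1}>n$ non-backtracking walks with $g/2$ edges. Two of them would end at the same vertex, and their union would contain a cycle with at most $g$ edges.

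Now repeatedly delete from $K$ a vertex $v$ of degree at most 2, and charge to $v$ the inner costs of the links deleted with it. Every kept link is charged once, and $v$ is charged at most $2r(v)$. $\square$

### 2.3 Proof of Theorem 1.2

Let $p=O(\log n)$ be the least integer with $2^p>3N$. For $j=0,\dots,p$, apply Lemma 2.1 with $R=2^j$, obtaining hubs $Z_j$ and paths $P^j_{st}$. Note that $Z_p=\emptyset$.

**The links.** Fix $\{s,t\}\in D$. Write $S_j=P^j_{st}$ and $T_j=P^j_{ts}$, and let $s_j$ and $t_j$ be the last nodes of these paths.

Costs are positive integers, so a 1-cheap path is a single node. Hence $s_0=s$ and $t_0=t$. Since $Z_p=\emptyset$, we have $s_p=t$. Let $m$ be the first index with $s_m=t$ or $t_m=s$. Then $1\le m\le p$, and by symmetry we may assume $s_m=t$. For every $j<m$, both $s_j$ and $t_j$ belong to $Z_j$.

Consider the chain
$$s=s_0,\ s_1,\ \dots,\ s_{m-1},\ t_{m-1},\ \dots,\ t_1,\ t_0=t .$$
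Join consecutive members by the following links.

- For $1\le j<m$, go from $s_{j-1}$ back along $S_{j-1}$ to $s$, and then along $S_j$ to $s_j$. The inner cost is less than $2^{j-1}+2^j=3\cdot2^{j-1}$. Join $t_{j-1}$ to $t_j$ in the same way.
- Go from $s_{m-1}$ back along $S_{m-1}$ to $s$, along $S_m$ to $t$, and along $T_{m-1}$ to $t_{m-1}$. The inner cost is less than $2^{m-1}+2^m+2^{m-1}=4\cdot2^{m-1}$. Here the node $t$ is either counted in $T_{m-1}$ or is an end of the link.

The algorithm applies Lemma 2.2 to the links of all pairs together and returns the resulting subgraph $H$.

**The cost.** Every link at a chain member $s_j$ or $t_j$ has inner cost less than $4\cdot2^j$. Thus $X\subseteq\bigcup_jZ_j$ and $r(v)\le4\sum_{j:\,v\in Z_j}2^j$. By Lemmas 2.2 and 2.1,
$$c(H)\ \le\ \sum_{j=0}^p\sum_{v\in Z_j}\big(c(v)+8\cdot2^j\big)\ \le\ 9\sum_{j=0}^p\sum_{v\in Z_j}\max\{c(v),2^j\}\ =\ O(N\log^2n).$$

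**The length.** Each of the paths $S_j$ and $T_j$ is used in at most two links of the chain of $\{s,t\}$. Following this chain and applying Lemma 2.2 to each link gives
$$\ell_H(s,t)\le 2g\sum_{j=0}^p\big(\ell(P^j_{st})+\ell(P^j_{ts})\big).$$
Multiply by $d_{st}$ and sum over $D$. By Lemma 2.1,
$$\sum_{\{s,t\}\in D}d_{st}\,\ell_H(s,t)\ \le\ 2g\,(p+1)\cdot3N\ =\ O(N\log^2n).$$

Hence $w(H)=O(N\log^2n)$, which completes the proof of Theorem 1.2. $\square$

## 3 Open problems

1. Can the tight ratio of [6] be reached without linear programming?
2. Does the tight ratio have an equally short proof? Above, the number of levels is multiplied by the covering loss in the cost, and by the stretch in the length. Both products would have to become sums.

## 4 Appendix

### 4.1 Proof of Proposition 1.1

Given an MBB instance, let $B=\{i\cdot d_{st}:\{s,t\}\in D,\ i=1,\dots,|D|\}$. Build an MCD instance as follows.

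- For each $v\in V$ and $b\in B$, create a copy $v^b$ with cost $c_v(b)$ and length $c_v(b)/b$. Copies of adjacent nodes are adjacent.
- For each $v\in V$, add a node $v'$ of zero cost and length, adjacent exactly to the copies of $v$.
- For each $\{s,t\}\in D$, give the pair $\{s',t'\}$ demand $d_{st}$.

This instance has at most $n|D|^2+n\le n^5$ nodes.

Take an optimal MBB routing. If $f_v>0$, let $d$ be the largest demand routed through $v$. Then $b=\lfloor f_v/d\rfloor\, d$ belongs to $B$, and $b\le f_v<2b$. Send all the flow of $v$ through $v^b$. This copy contributes $c_v(b)(1+f_v/b)\le3c_v(f_v)$. So the MCD optimum is at most three times the MBB optimum $\mathsf{opt}$.

Conversely, take an MCD solution $H$ and route each pair on a shortest path in $H$. A copy $v^b$ with load $y>0$ contributes
$$c_v(b)(1+y/b)\ \ge\ \lceil y/b\rceil\, c_v(b)\ \ge\ c_v(y)$$
to $w(H)$, by subadditivity and monotonicity.

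In each path, delete the primed nodes and replace every copy by its original. Consecutive nodes are now equal or adjacent, so the sequence contains an $st$-path of $G$. In the resulting routing, $f_v$ is at most the total load of the copies of $v$. By subadditivity and monotonicity again, the nodes with $f_v>0$ cost at most $w(H)$ in total. The other nodes cost at most $\sum_vc_v(0)\le\mathsf{opt}$. If $H$ is a $\rho(n^5)$-approximate solution, the routing therefore costs at most $(3\rho(n^5)+1)\cdot\mathsf{opt}$. $\square$
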